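# Sharp Computational Limits for Linear TRADES and Positive-Unlabeled TRADES

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive-unlabeled (PU) learning reduces labeling costs, and TRADES adds robustness through a Kullback–Leibler (KL) penalty that needs no labels. Shibazaki, Kawamoto and Kera combined the two and bounded the estimation error of the exact empirical risk minimizer over linear classifiers. We determine how much of this guarantee a polynomial-time learner can retain, in the worst case as the dimension grows. We consider the logistic loss, learners that output a linear classifier from an $\ell_p$ ball with $p>1$, and $\ell_\infty$ perturbations of a fixed radius at most one third of the input bound. For the PU+TRADES risk that they analyze, we give an explicit constant $\Delta>0$ such that every estimation error above $\Delta$ is achievable and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none below it is. For their class prior and penalty weight, $\Delta\approx0.640$, while the zero classifier has risk $\ln2\approx0.693$. Supervised TRADES uses the opposite order of the KL arguments and behaves differently. With penalty weight $\beta$ and arbitrarily small additive error, its optimal polynomial-time approximation ratio is $2\max\{1,\beta\}$, and convex adversarial training attains it. In quasi-polynomial time the optimal ratio is $2$. Both ratios are optimal under the randomized Exponential Time Hypothesis. All our algorithms need only positive and unlabeled data and the class prior.

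**Keywords:** positive-unlabeled learning, adversarial robustness, TRADES, hardness of approximation

## 1 Introduction

Many classifiers must be trained without labeled negative examples and must also withstand small changes to their inputs. TRADES [2] suits this situation because its robustness penalty compares two predictions of the model and does not involve the label. Shibazaki, Kawamoto and Kera [1] add this penalty to the unbiased and non-negative PU risks. For linear classifiers, they bound the estimation error by a multiple of $\pi_{\mathrm P}/\sqrt{n_{\mathrm P}}+1/\sqrt{n_{\mathrm U}}$. They then give a condition under which enough unlabeled data make this bound smaller than the one for supervised TRADES.

These bounds concern exact empirical risk minimizers. For linear adversarial training this is harmless, since the objective is convex. The TRADES penalty, however, is not convex even for a linear model. In this study, we ask how far the guarantees of [1] can be strengthened into guarantees for efficient algorithms, and we answer with matching upper and lower bounds.

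The answer depends on a detail of [1]. Its supervised risk, Eq. (20), penalizes $\mathrm{KL}(\text{clean}\,\|\,\text{perturbed})$, whereas its PU risks, Eqs. (24) and (28), penalize $\mathrm{KL}(\text{perturbed}\,\|\,\text{clean})$. The statistical analysis treats the two orders alike. Computationally, the first admits a constant-factor approximation and the second does not, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We use the logistic loss, weights with $\|w\|_p\le W$ for a fixed $p>1$, inputs with $\|x\|_\infty\le C_x$, and a fixed radius $0<\varepsilon\le C_x/3$. In this setting we make three contributions.

- We find the exact threshold $\Delta$ for the polynomial-time estimation error of the PU+TRADES risk, for every penalty weight $\beta>0$ and every class prior, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem 4.2).
- We show that the optimal approximation ratio for supervised TRADES is $2\max\{1,\beta\}$ in polynomial time and $2$ in quasi-polynomial time, assuming the randomized Exponential Time Hypothesis (Theorem 4.4). For $\beta\ge1$, ordinary adversarial training therefore has the best ratio of any polynomial-time algorithm for the TRADES objective.
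- For $\beta\ge1$, we show that the advantage of PU+TRADES in [1] is reversed for polynomial-time learners on nearly realizable distributions, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Corollary 4.6).

Like the bounds of [1], our results concern the surrogate risk of a classifier in the linear class. The lower bounds are worst-case statements. They do not cover nonlinear outputs or the zero-one error.

## 2 Related Work

We review PU learning, adversarial training, and the hardness results on which our proofs build.

### 2.1 Positive-Unlabeled Learning

With a known class prior, the classification risk can be estimated without bias from positive and unlabeled samples, and for the logistic loss the estimator is convex [3]. Kiryo et al. [4] introduced its non-negative correction. Niu et al. [5] compared PU and supervised learning through estimation-error bounds, and [1] extends this comparison to TRADES.

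### 2.2 Adversarial Training

Adversarial training [6, 7] minimizes the worst-case loss over perturbations. For a linear logistic model this loss has a convex closed form [6]. The adversarial and TRADES losses are compared through Bregman divergences in [8], and statistical rates for TRADES in regression are studied in [9]. Adversarial training on pseudo-labels, which our quasi-polynomial algorithm uses, appears in [10]. We know of no earlier hardness result or optimal approximation ratio for the TRADES objective.

### 2.3 Hardness of Learning Linear Classifiers

The closest earlier work is by Diakonikolas, Kane and Manurangsi [11]. They give nearly matching running-time bounds for proper robust learning of halfspaces under the zero-one loss, with the learner evaluated at a smaller radius than the comparator. Their problem is solvable in polynomial time when the margin and the slack parameters are fixed. Our lower bounds concern the training objective itself and hold at a fixed radius.

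We borrow several techniques. Encoding set cover by linear inequalities and equations is due to Arora et al. [12]. Amplifying a gap by taking linear combinations of equations appears in [13, 14]. Grouping a constraint system into blocks of square-root size to obtain quasi-polynomial lower bounds follows [15]. Our algorithms use Maurey's sparsification argument [16].

## 3 Preliminaries

This section defines the risks and the notion of an efficient learner.

### 3.1 Positive-Unlabeled Learning

Let $(x,y)\in\mathbb R^d\times\{-1,+1\}$, with known priors $\pi_+=\pi_{\mathrm P}$ and $\pi_-=1-\pi_{\mathrm P}$. Write $\mathbb E_{\mathrm P}$ for expectation over the positive class and $\mathbb E_{\mathrm U}$ for expectation over the marginal of $x$. Every bounded function $f$ satisfies

$$
\mathbb E f(x,y)=\pi_{\mathrm P}\,\mathbb E_{\mathrm P}[f(x,+1)-f(x,-1)]+\mathbb E_{\mathrm U}f(x,-1). \tag{1}
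$$

### 3.2 TRADES and PU+TRADES

Let $A(t)=\ln(1+e^t)$, let $\sigma=A'$ be the sigmoid, and let $H$ be the binary entropy in nats. The KL divergence between the predictions with logits $u$ and $u'$ is

$$
\ell_{\mathrm{KL}}(u,u')=A(u')-A(u)-\sigma(u)(u'-u).
$$

For a weight vector $w$, put $m=y\,w^\top x$ and $r=\varepsilon\|w\|_1$. Perturbations of $\ell_\infty$ norm at most $\varepsilon$ shift the logit by any amount in $[-r,r]$. Since $\ell_{\mathrm{KL}}$ is unchanged when both logits change sign, the *forward* and *reverse* penalties are

$$
\psi_{\mathrm{fw}}(m,r)=\max_{|t|\le r}\ell_{\mathrm{KL}}(m,m+t),\qquad
\psi_{\mathrm{rv}}(m,r)=\max_{|t|\le r}\ell_{\mathrm{KL}}(m+t,m).
$$

For $\bullet\in\{\mathrm{fw},\mathrm{rv}\}$ and class weights $\beta_+,\beta_->0$, define

$$
L^\bullet_b(m,r)=A(-m)+b\,\psi_\bullet(m,r),\qquad R_\bullet(w)=\mathbb E\,L^\bullet_{\beta_y}(m,r). \tag{2}
$$

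This family contains the risks of [1].

- The supervised risk $R_{\text{PN-TR}}$ is $R_{\mathrm{fw}}$ with $(\beta_+,\beta_-)=(\beta,\beta)$.
- The risks $R_{\text{uPU-TR}}$ and $R_{\text{nnPU-TR}}$ both equal $R_{\mathrm{rv}}$ with $(\beta_+,\beta_-)=(2\beta,\beta)$. Their penalty is $\beta(\pi_{\mathrm P}\mathbb E_{\mathrm P}+\mathbb E_{\mathrm U})\psi_{\mathrm{rv}}$, and the non-negative correction is inactive in the population.
- The training objectives (13) and (14) of [1] use the forward penalty. If it is averaged over a pooled sample with a fraction $\omega<1$ of labeled positives, their population version is $R_{\mathrm{fw}}$ with $\beta_-=\beta(1-\omega)$ and $\beta_+=\beta_-+\beta\omega/\pi_{\mathrm P}$.

### 3.3 Efficient Learners

Let $\mathcal W=\{w:\|w\|_p\le W\}$ and $\mathrm{OPT}_\bullet=\min_{\mathcal W}R_\bullet$. Taking $w=0$ shows that $\mathrm{OPT}_\bullet\le\ln2$.

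A learner is a randomized algorithm that draws samples and outputs $\widehat w\in\mathcal W$. It **achieves $(\rho,\alpha)$** if, for every dimension and every admissible distribution, with probability at least $2/3$,

$$
R_\bullet(\widehat w)\le\rho\,\mathrm{OPT}_\bullet+\alpha .
$$

Thus $(1,\alpha)$ means estimation error at most $\alpha$. Running time is measured in $d$, with $\rho\ge1$ and $\alpha$ fixed. A *PU learner* draws only positive and unlabeled samples. Our lower bounds also allow negative samples, and they limit the sample size only through the running time.

The randomized Exponential Time Hypothesis (rETH) implies that no bounded-error algorithm decides 3SAT formulas with $n$ clauses in time $2^{o(n)}$ [17].

## 4 Theoretical Analysis

We treat the PU risk, then the supervised risk, and then compare them.

**Problem Setting 4.1 (Linear Adversarial Classification).** Fix $p\in(1,\infty]$, $W>0$, $0<3\varepsilon\le C_x$, $\pi_{\mathrm P}\in(0,1)$ and $\beta_\pm>0$, with all finite parameters rational. The dimension $d$ grows. A distribution is admissible if it has prior $\pi_{\mathrm P}$ and $\|x\|_\infty\le C_x$. Implicit constants and polynomial degrees may depend on the fixed parameters.

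### 4.1 Polynomial-Time Estimation Error of PU+TRADES

For $\theta=(\theta_+,\theta_-)\in[0,1]^2$, define

$$
\begin{aligned}
G(\theta,r)&=\sum_y\pi_y\Big[\theta_yL^{\mathrm{rv}}_{\beta_y}(0,r)+(1-\theta_y)L^{\mathrm{rv}}_{\beta_y}(r,r)\Big],\\
J(\theta)&=\sum_y\pi_y\theta_yJ_{\beta_y},\qquad J_b=\min_{m\ge0}\,[A(-m)+bA(m)].
\end{aligned}
$$

With $\bar\beta=\pi_+\beta_++\pi_-\beta_-$, set

$$
\Delta=\max_{\theta\in[0,1]^2}\Big[\min_{r\ge0}G(\theta,r)-J(\theta)\Big],\qquad
\Delta_0=(1+\bar\beta)\,H\!\left(\frac{\bar\beta}{2+2\bar\beta}\right)-\bar\beta\ln2. \tag{3}
$$

**Theorem 4.2 (Exact Threshold for the Reverse Penalty).** *In Problem Setting 4.1, we have $\Delta\ge\Delta_0>0$, and $\Delta=\Delta_0$ if $\beta_+,\beta_-\ge1$. The following hold for $R_{\mathrm{rv}}$.*

*(i) For every $\alpha>\Delta$, a polynomial-time PU learner achieves $(1,\alpha)$.*

*(ii) For $\alpha<\Delta$, no polynomial-time learner achieves $(1,\alpha)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

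*(iii) For $\alpha<\Delta_0$ and any constant $\rho$, no polynomial-time learner achieves $(\rho,\alpha)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Interpretation and implications.** For the PU risks of [1], $\bar\beta=(1+\pi_{\mathrm P})\beta$. The values $\beta=6$ and $\pi_{\mathrm P}=0.4$ in Table 5 of [1] give

$$
\Delta=9.4\,H(21/47)-8.4\ln2\approx0.640 .
$$

Theorems 5.4 and 5.6 of [1] give an estimation error that tends to zero with the sample size. An efficient learner can improve the guarantee $\ln 2$ of the zero classifier by only about $0.053$.

The threshold is the worst-case cost of keeping $\|w\|_1$ bounded. A learner can optimize over any bounded $\ell_1$ ball, as the next lemma shows. At large norms, the reverse penalty behaves like a large multiple of a zero-one loss, and it can encode set cover.

**Auxiliary lemma.**

**Lemma 4.3 (Optimization at Bounded Norm).** *Fix $B,\alpha>0$ and either penalty. A polynomial-time PU learner finds, with probability at least $0.98$, a vector $\widehat w\in\mathcal W$ with*

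$$
R_\bullet(\widehat w)\le\min\{R_\bullet(w):w\in\mathcal W,\ \varepsilon\|w\|_1\le B\}+\alpha .
$$

The proof also works for $p=1$, where it gives $(1,\alpha)$ for every $\alpha>0$. The assumption $p>1$ is therefore needed for our lower bounds.

*(See Appendix A.2 for the lemma and Appendix A.3 for the theorem.)*

### 4.2 Optimal Approximation Ratio of Supervised TRADES

Let $\beta_{\max}=\max\{\beta_+,\beta_-\}$, and define

$$
\Phi_b(m,r)=\max\{1-b,0\}\,A(-m)+b\,A(r-m). \tag{4}
$$

Here $A(r-m)$ is the loss of ordinary adversarial training. The function $\Phi_b$ is convex in $w$.

**Theorem 4.4 (Exact Ratios for the Forward Penalty).** *In Problem Setting 4.1, the following hold for $R_{\mathrm{fw}}$.*

*(i) For every $\alpha>0$, a PU learner that minimizes $\mathbb E\,\Phi_{\beta_y}$ achieves $(2\max\{1,\beta_{\max}\},\alpha)$ in time $\mathrm{poly}(d,1/\alpha)$.*

*(ii) For every $\alpha>0$, a PU learner achieves $(2,\alpha)$ in time $d^{O(\ln d)}$.*

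*(iii) For every $\rho<2$, there is $\alpha>0$ such that no polynomial-time learner achieves $(\rho,\alpha)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under rETH, no learner achieves it in time $\exp(d^{o(1)})$.*

*(iv) For every $\rho<2\beta_{\max}$, there is $\alpha>0$ such that, under rETH, no learner achieves $(\rho,\alpha)$ in time $d^{O((\ln d)^{1-\kappa})}$ for any $\kappa\in(0,1)$.*

**Interpretation and implications.** Consider supervised TRADES with $\beta=6$, and assume rETH. The optimal polynomial-time ratio is $12$, and adversarial training attains it. Each ratio in $[2,12)$, with sufficiently small additive error, takes time $d^{(\ln d)^{1-o(1)}}$. Ratios below $2$ are out of reach even in quasi-polynomial time.

The two constants have separate causes, both visible when $r$ is large. First, the penalty is about $r/2$ at $m=0$ but about $r$ when $1\ll|m|\ll r$. It therefore rewards solving linear equations exactly by a factor of $2$. Second, moving one point from margin $r$ to margin $-r$ costs about $r$. Spreading the same total displacement over many points costs about $2\beta r$.

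**Auxiliary lemma.**

**Lemma 4.5 (Comparison with Adversarial Training).** *For all $m\in\mathbb R$, $r\ge0$ and $b>0$,*

$$
L^{\mathrm{fw}}_b(m,r)\le\Phi_b(m,r)\le2\max\{1,b\}\,L^{\mathrm{fw}}_b(m,r). \tag{5}
$$

*In particular,*

$$
\tfrac12\min\{1,b\}\,A(r-m)\le L^{\mathrm{fw}}_b(m,r)\le\max\{1,b\}\,A(r-m). \tag{6}
$$

*For $r>0$, we also have $\psi_{\mathrm{fw}}(m,r)\ge(\frac12-\frac1r)A(r-|m|)$.*

*(See Appendix A.4 for the lemma and Appendices A.5–A.7 for the theorem.)*

### 4.3 Comparing PU+TRADES with Supervised TRADES

Theorem 5.8 of [1] compares the two methods by their estimation-error bounds, each for its own risk. We make the corresponding comparison for efficient learners.

**Corollary 4.6 (Comparison under Polynomial Time).** *In Problem Setting 4.1, let $\beta\ge1$ and $\gamma>0$. Let $\mathcal P_\gamma$ consist of the admissible distributions for which both $\min_{\mathcal W}R_{\text{PN-TR}}$ and $\min_{\mathcal W}R_{\text{uPU-TR}}$ are at most $\gamma$. On $\mathcal P_\gamma$, a polynomial-time learner guarantees estimation error at most $2\beta\gamma$ for supervised TRADES. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner guarantees a fixed estimation error $\alpha<\Delta$ on $\mathcal P_\gamma$ for uPU+TRADES or nnPU+TRADES.*

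The gap comes from the order of the KL arguments. Missing negative labels are not its cause, since the learner in Theorem 4.4(i) is itself a PU learner.

*(See Appendix A.8.)*

## 5 Conclusion

Under standard complexity assumptions, we determined the best worst-case guarantees that efficient proper learners can give for the linear logistic TRADES risks of [1]. The reverse penalty leaves an explicit constant estimation error. The forward penalty admits a constant ratio, and convex adversarial training attains the best such ratio in polynomial time. Our hard instances use weights of large $\ell_1$ norm, which Lemma 4.3 shows to be necessary. The limits for nonlinear outputs and for restricted input distributions remain open.

## Appendix A Proofs of Theoretical Analysis

### A.1 Background and Tools

We use two published hardness results.

**Theorem A.1 (Gap Set Cover [18]; see [12]).** *For every constant $K>1$, the following promise problem is NP-hard. Given a set system and an integer $k\ge1$, distinguish the YES case, in which some $k$ sets partition the universe, from the NO case, in which every cover has at least $Kk$ sets.*

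We write $n$ for the number of sets and $N$ for the number of sets plus elements. We may assume $Kk\le n$, since otherwise it suffices to check whether any cover exists.

**Theorem A.2 (Label Cover [19]).** *For every constant $\delta>0$, a 3SAT formula with $n$ clauses can be mapped in polynomial time to a bipartite graph with at most $n^{1+o(1)}$ edges, a constant-size label alphabet, and a constraint on the two endpoint labels of each edge. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $\delta$ fraction.*

The next lemma collects the properties of the penalties.

**Lemma A.3 (Form of the Penalties).** *With $a=|m|$,*

$$
\begin{aligned}
\psi_{\mathrm{fw}}(m,r)&=\int_0^r(r-t)\,\sigma'(t-a)\,dt=A(r-a)-A(-a)-r\sigma(-a),\\
\psi_{\mathrm{rv}}(m,r)&=\int_0^r t\,\sigma'(t-a)\,dt .
\end{aligned} \tag{A1}
$$

*(a) Both penalties are nondecreasing in $r$ and at most $r\min\{1,e^{r-a}\}$. Both are Lipschitz on $\mathbb R\times[0,B]$ for each $B$. Moreover, $\psi_{\mathrm{fw}}(m,r)\le A(r-a)$.*

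*(b) The function $\psi_{\mathrm{rv}}(m,r)$ is nonincreasing in $m$ on $[r,\infty)$, and $\psi_{\mathrm{rv}}(r,r)=r/2-\ln2+A(-r)$. As $r\to\infty$, $\psi_{\mathrm{rv}}(m,r)$ increases to $A(a)$, uniformly for bounded $m$.*

*(c) If $2\le t\le\min\{m,r\}$, then $\psi_{\mathrm{rv}}(m,r)\ge te^{t-m}/24$.*

*Proof.* For $h\ge0$, Taylor's formula and differentiation give

$$
\ell_{\mathrm{KL}}(a,a\pm h)=\int_0^h(h-t)\sigma'(a\pm t)\,dt,\qquad
\ell_{\mathrm{KL}}(a\pm h,a)=\int_0^h t\,\sigma'(a\pm t)\,dt .
$$

Both increase with $h$. The function $\sigma'$ is even and decreasing on $[0,\infty)$, so the minus sign gives the maximum. This proves (A1).

The two penalties are nonnegative, and their sum is at most $r\sigma(r-a)$. Together with (A1) and the boundedness of $\sigma'$ and $\sigma''$, this gives (a). Part (b) follows from the monotonicity of $\sigma'$ and integration by parts. For (c), integrate over $[t-1,t]$ only and use $\sigma'(z)\ge e^{-|z|}/4$. The integral is at least $(t-1)e^{t-m-1}/4\ge te^{t-m}/24$. ∎

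All losses used below are bounded and Lipschitz on $\mathcal W$ with constants polynomial in $d$. Arithmetic and convex projections can thus be carried out to inverse-polynomial precision, and we suppress the rounding errors.

**Lemma A.4 (Optimization from PU Samples).** *Let $\gamma>0$.*

*(a) Let $f(w;x,y)$ be convex in $w$, with efficiently computable subgradients of norm $\mathrm{poly}(d)$. Let $\mathcal K$ be $\mathcal W$ or its intersection with a centered $\ell_1$ ball. A PU learner minimizes $\mathbb Ef$ over $\mathcal K$ to within $\gamma$, with probability at least $0.99$, in time $\mathrm{poly}(d,1/\gamma)$.*

*(b) Given $M$ vectors in $\mathcal W$, a PU learner selects one whose risk is within $\gamma$ of the best, with probability at least $0.99$, in time $\mathrm{poly}(d,M,1/\gamma)$.*

*Proof.* Apply (1) to a subgradient of $f$. One positive and one unlabeled sample then give an unbiased estimate, of norm $\mathrm{poly}(d)$, of a subgradient of the convex function $\mathbb Ef$. After $T$ steps, averaged projected stochastic subgradient descent has expected error $O(D\Gamma/\sqrt T)$, where $D$ is the diameter of $\mathcal K$ and $\Gamma$ bounds the norms of the estimates [20]. Markov's inequality gives (a). For (b), estimate each risk through (1), and apply Hoeffding's inequality and a union bound. ∎

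**Lemma A.5 (From Gaps to Learning Lower Bounds).** *Suppose that instances of a promise problem can be mapped, in time $\mathrm{poly}(N)$, to admissible distributions that can be sampled in time $\mathrm{poly}(N)$. Suppose also that there are constants $R_{\mathrm{yes}},R_{\mathrm{no}}$ and a fixed polynomial $P$ such that:*

- *in the YES case, some $w$ with $\|w\|_1\le P(N)$ has risk at most $R_{\mathrm{yes}}$;*
- *in the NO case, every real vector $w$ has risk at least $R_{\mathrm{no}}$.*

*If $\rho R_{\mathrm{yes}}+\alpha<R_{\mathrm{no}}$, then the problem can be decided with bounded error by $O(1)$ runs, in dimension $\mathrm{poly}(N)$, of any learner that achieves $(\rho,\alpha)$. The overhead is polynomial.*

*Proof.* Repeat each input coordinate $D$ times. Dividing each weight equally among its copies preserves the scores and the $\ell_1$ norm, and gives $\ell_p$ norm at most $D^{1/p-1}\|w\|_1$. Since $p>1$, a polynomial $D$ places the YES vector in $\mathcal W$. Conversely, summing the weights of the copies preserves the scores and does not increase the $\ell_1$ norm. By Lemma A.3(a), the NO bound persists.

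Run the learner a constant number of times and estimate the risks of its outputs by sampling. Answer YES if some estimate is below the midpoint of $\rho R_{\mathrm{yes}}+\alpha$ and $R_{\mathrm{no}}$. ∎

**Conventions for the reductions.** A *point $z$ of class $y$* is the example $(x,y)=(y\varepsilon z,y)$. It is admissible if $\|z\|_\infty\le3$. We write $v=\varepsilon w$, so that

$$
m=z^\top v,\qquad r=\|v\|_1,\qquad s:=\mathbf 1^\top v\in[-r,r].
$$

The vectors $e_j$ are the standard basis vectors. Terms $o(1)$ tend to zero as the instance grows, uniformly in $v$. Instances of bounded size are solved directly.

### A.2 Proof of Lemma 4.3

Let $w^\circ$ attain the minimum, put $r^\circ=\varepsilon\|w^\circ\|_1$, and fix $\gamma\in(0,1)$. Choose a positive multiple $\bar r$ of $\gamma$ in $[r^\circ,r^\circ+\gamma]$.

The vector $w^\circ$ is the mean of a random vector with values in $(\bar r/\varepsilon)\{0,\pm e_1,\dots,\pm e_d\}$. Average $T$ independent copies. A variance bound shows that some realization $u$ of this average satisfies

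$$
\mathbb E|(u-w^\circ)^\top x|\le\frac{(B+1)C_x}{\varepsilon\sqrt T}\le\gamma,
$$

provided that $T$ is a large enough constant.

The learner enumerates all possible pairs $(\bar r,u)$, of which there are polynomially many. For each pair, it minimizes $\mathbb E|(w-u)^\top x|$ over $\mathcal W\cap\{\varepsilon\|w\|_1\le\bar r\}$ to within $\gamma$, using Lemma A.4(a). For the correct pair, with probability at least $0.99$, the output satisfies

$$
\mathbb E|(w-w^\circ)^\top x|\le3\gamma,\qquad \varepsilon\|w\|_1\le r^\circ+\gamma .
$$

Monotonicity in $r$ and Lipschitz continuity give $R_\bullet(w)\le R_\bullet(w^\circ)+O(\gamma)$. Select among the outputs by Lemma A.4(b), and take $\gamma$ small. ∎

### A.3 Proof of Theorem 4.2

**Step 1: The constants.** Lemma A.3(b) gives

$$
L_b^{\mathrm{rv}}(r,r)=(1+b/2)A(-r)+(b/2)A(r)-b\ln2 .
$$

This function of $r$ is positive and convex, with its minimum at $r=\ln(1+2/b)$. Since $L_b^{\mathrm{rv}}(0,r)$ is nondecreasing, $G(\theta,\cdot)$ attains its minimum on $[0,r_0]$, where $r_0=\max_y\ln(1+2/\beta_y)$. In particular, the minimum is continuous in $\theta$.

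We have $G(0,r)=L^{\mathrm{rv}}_{\bar\beta}(r,r)$, and substituting the minimizer gives $\min_rG(0,r)=\Delta_0>0$. Hence $\Delta\ge\Delta_0$. For $b\ge1$, we have $J_b=(1+b)\ln2\ge L_b^{\mathrm{rv}}(0,r)$. If $\beta_\pm\ge1$, it follows that $G(\theta,r)-J(\theta)\le G(0,r)$, so $\Delta=\Delta_0$.

**Step 2: The upper bound.** Fix $\gamma>0$. By Lemma 4.3, it suffices to find a constant $B$ such that some $w\in\mathcal W$ with $\varepsilon\|w\|_1\le B$ has risk at most $\mathrm{OPT}_{\mathrm{rv}}+\Delta+2\gamma$.

Let $w^*$ be optimal, with margin $m^*$ and $r^*=\varepsilon\|w^*\|_1$. We may assume $r^*>B\ge r_0$. Put $\theta_y=\Pr(m^*<r^*\mid y)$.

Let $b\in\{\beta_+,\beta_-\}$. The loss $L_b^{\mathrm{rv}}(m,r^*)$ is at least $|m|$ when $m\le0$. It is at least $b\,\psi_{\mathrm{rv}}(m,m)\ge b(m/2-\ln2)$ when $0\le m<r^*$. Thus, for a constant $C$ independent of $B$,

$$
|m|\le C\big(1+L_b^{\mathrm{rv}}(m,r^*)\big)\qquad(m<r^*). \tag{A2}
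$$

For $m<r^*$ outside a fixed bounded interval, (A2) makes the loss at least $J_b$. Inside that interval, Lemma A.3(b) makes it at least $A(-m)+bA(|m|)-\gamma\ge J_b-\gamma$ once $B$ is large. Therefore

$$
\mathrm{OPT}_{\mathrm{rv}}\ge J(\theta)-\gamma .
$$

Let $r\le r_0$ minimize $G(\theta,\cdot)$, and take $w=(r/r^*)w^*\in\mathcal W$. Where $m^*\ge r^*$, its loss is at most $L^{\mathrm{rv}}_{\beta_y}(r,r)$ by Lemma A.3(b). Elsewhere, its loss is at most $L^{\mathrm{rv}}_{\beta_y}(0,r)+O(|m^*|/B)$, by Lipschitz continuity on $\mathbb R\times[0,r_0]$. By (A2),

$$
\mathbb E\big[|m^*|\mathbf 1\{m^*<r^*\}\big]\le C(1+\ln2).
$$

For large $B$ we obtain

$$
R_{\mathrm{rv}}(w)\le G(\theta,r)+\gamma\le\Delta+J(\theta)+\gamma\le\mathrm{OPT}_{\mathrm{rv}}+\Delta+2\gamma .
$$

This proves (i).

**Step 3: The hard distribution.** Fix rational $\eta\in(0,1)$ and $\theta\in[0,1)^2$. Choose rational $m_y\ge0$ with $A(-m_y)+\beta_yA(m_y)\le J_{\beta_y}+\eta$. Take an instance of Theorem A.1 with $K>192/(\beta_+\eta)$.

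On coordinates $0,\dots,n$, form the following list of at most $N^2$ vectors $c$:

- for each set $j$, the vector $e_0/n-e_j$;
- for each element $i$, $n$ copies of $\sum_{j\ni i}e_j-e_0$, where the sum is over the sets containing $i$.

In the NO case, every $v\ge0$ has $c^\top v\le0$ for at least $Kk$ members of the list. If this happens for an element vector, its $n\ge Kk$ copies suffice. Otherwise, every element lies in a set $j$ with $v_j>v_0/n$. These sets form a cover, and their vectors have $c^\top v<0$.

Put $h=\lceil3\log_2N\rceil$, $S=2^h$ and $\tau=2h/S$. For each $c$, give mass $\eta/(kS)$ to the *test point* $\mathbf 1+c/8$ of class $+1$. The test points have total mass $o(1)$. Of the remaining mass of class $y$, put a fraction $\theta_y$ on the *small point* $(m_y/S)\mathbf 1$ and the rest on the *anchor* $(1+\tau)\mathbf 1$.

**Step 4: The YES case.** For a cover $I$ of size $k$, take

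$$
v=\frac{S}{2k+1}\Big(e_0+2\sum_{j\in I}e_j\Big),\qquad s=r=S .
$$

All but $k$ list vectors satisfy $c^\top v\ge S/(3N^2)\ge16h$. Their test points and the anchors have $m\ge S+2h$. By Lemma A.3(a), their loss is at most $e^{-S}+\beta_ySe^{-2h}=o(1)$.

The other $k$ test points have $m\ge0$ and loss at most $\ln2+\beta_+S$. The small points have loss at most $J_{\beta_y}+\eta$ by Lemma A.3(b). Hence

$$
R_{\mathrm{rv}}\le J(\theta)+(1+\beta_+)\eta+o(1). \tag{A3}
$$

**Step 5: The NO case.** We show that every $v$ satisfies

$$
R_{\mathrm{rv}}\ge\min_{t\ge0}G(\theta,t)-o(1). \tag{A4}
$$

Since $G(\theta,0)=\ln2$, we may assume $R_{\mathrm{rv}}\le1$. The mass of the positive anchor is bounded away from zero, so its loss is bounded by a constant. Its margin is $m=(1+\tau)s$. For a large constant $s_0$, this excludes three cases.

- If $s\le-s_0$, its loss is at least $s_0$.
- If $s\ge s_0$ and $r\ge2s$, Lemma A.3(c) with $t=m$ gives penalty at least $s_0/24$.
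- If $s_0\le s\le S/4$, Lemma A.3(c) with $t=s$ gives penalty at least $se^{-\tau s}/24$. This function of $s$ is log-concave, so its minimum is at an endpoint. Since $\tau\to0$ and $Se^{-h/2}\to\infty$, the penalty is at least $s_0/48$.

Next suppose that $s\ge S/4$ and $r\le2s$. Split $v=v^+-v^-$ into positive and negative parts. At least $Kk$ list vectors have $c^\top v^+\le0$. Their test points satisfy

$$
S/8\le s-r/8\le m\le s+\|v^-\|_1/8\le r .
$$

Lemma A.3(c) with $t=m$ gives each of them penalty at least $S/192$. Then $R_{\mathrm{rv}}\ge\beta_+K\eta/192>1$, a contradiction.

Only $|s|<s_0$ remains. Replacing $r$ by $|s|$ does not increase any loss. By Lipschitz continuity, the small points have loss at least $L^{\mathrm{rv}}_{\beta_y}(0,|s|)-o(1)$. The anchors have loss at least

$$
L^{\mathrm{rv}}_{\beta_y}(s,|s|)-o(1)\ge L^{\mathrm{rv}}_{\beta_y}(|s|,|s|)-o(1).
$$

Thus $R_{\mathrm{rv}}\ge G(\theta,|s|)-o(1)$, which proves (A4).

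**Step 6: Conclusion.** If $\alpha<\Delta$, continuity gives a rational $\theta\in[0,1)^2$ with $\min_rG(\theta,r)-J(\theta)>\alpha$. For small $\eta$, (A3), (A4) and Lemma A.5 prove (ii). Taking $\theta=0$ gives YES risk $O(\eta)$ and NO risk at least $\Delta_0-o(1)$, which proves (iii). ∎

### A.4 Proof of Lemma 4.5

We first show that

$$
A(r-a)\ge2r\sigma(-a)\qquad(a,r\ge0). \tag{A5}
$$

Put $t=2\sigma(-a)\in(0,1]$, so that $a=\ln((2-t)/t)$. Fenchel's inequality gives $A(r-a)\ge t(r-a)+H(t)$. Moreover,

$$
H(t)-ta=-(1-t)\ln(1-t)-t\ln(2-t)\ge(1-t)t-t(1-t)=0 .
$$

This proves (A5).

Let $a=|m|$ and $m^-=\max\{-m,0\}$. By (A1),

$$
L_1^{\mathrm{fw}}(m,r)=m^-+A(r-a)-r\sigma(-a).
$$

This is at most $A(r-m)$. The claim is immediate for $m\ge0$, and for $m<0$ it follows from $\ln(e^a+e^r)\le\ln(1+e^{a+r})$. In the other direction, (A5) and the fact that $A$ is $1$-Lipschitz give

$$
2L_1^{\mathrm{fw}}(m,r)\ge2m^-+A(r-a)\ge A(r-m).
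$$

For $b\le1$, (5) now follows from $L_b^{\mathrm{fw}}=(1-b)A(-m)+bL_1^{\mathrm{fw}}$. For $b\ge1$, it follows from $L_1^{\mathrm{fw}}\le L_b^{\mathrm{fw}}\le bL_1^{\mathrm{fw}}$. Since $bA(r-m)\le\Phi_b\le\max\{1,b\}A(r-m)$, we also obtain (6).

Finally, (A5) gives $A(-a)\le e^{-a}\le2\sigma(-a)\le A(r-a)/r$. Substituting this and (A5) into (A1) proves the last claim. ∎

### A.5 Proof of Theorem 4.4(i) and (ii)

For (i), apply Lemma A.4(a) to $\Phi_{\beta_y}$. By (5), an $\alpha$-minimizer satisfies

$$
R_{\mathrm{fw}}(\widehat w)\le\min_{\mathcal W}\mathbb E\,\Phi_{\beta_y}+\alpha\le2\max\{1,\beta_{\max}\}\,\mathrm{OPT}_{\mathrm{fw}}+\alpha .
$$

For (ii), fix $\gamma\in(0,1/2)$ and $B>2$. For a function $h:\mathbb R^d\to\{\pm1\}$, define the convex objective

$$
M_h(w)=\mathbb E\big[A(-yw^\top x)+\beta_yA(\varepsilon\|w\|_1-h(x)w^\top x)\big].
$$

Lemma A.3(a) gives $R_{\mathrm{fw}}\le M_h$.

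The learner enumerates every sum $u$ of $T=O(\ln d)$ signed basis vectors. For $h(x)=\operatorname{sign}(u^\top x)$, with $\operatorname{sign}0=1$, it minimizes $M_h$ to within $\gamma$. It adds the output of Lemma 4.3, run with parameters $B$ and $\gamma$, and selects among all candidates by Lemma A.4(b). This takes time $d^{O(\ln d)}$.

Let $w^*$ be optimal and $r^*=\varepsilon\|w^*\|_1$. If $r^*\le B$, the candidate from Lemma 4.3 suffices. Otherwise, draw $u$ as a sum of $T$ independent signed basis vectors, each with mean $w^*/\|w^*\|_1$. Fix $x$ and put $a=|w^{*\top}x|$. The quantity $A(r^*-h(x)w^{*\top}x)$ equals $A(r^*-a)$ if $h(x)$ is the sign of $w^{*\top}x$, and exceeds it by at most $2a$ otherwise.

- If $a<\gamma r^*$, the excess is at most $2\gamma r^*\le4\gamma A(r^*-a)$.
- If $a\ge\gamma r^*$, Hoeffding's inequality bounds the probability of the wrong sign by $\exp(-T\gamma^2\varepsilon^2/(2C_x^2))$. Since $a\le C_xWd$, a suitable $T=O(\ln d)$ makes the expected excess at most $\gamma$.

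By the last claim of Lemma 4.5, some enumerated $h$ therefore satisfies

$$
M_h(w^*)\le\frac{1+4\gamma}{1/2-1/B}\,\mathrm{OPT}_{\mathrm{fw}}+\beta_{\max}\gamma .
$$

Only the run for this $h$ and the final selection need to succeed. Since $\mathrm{OPT}_{\mathrm{fw}}\le\ln2$, taking $\gamma$ small and $B$ large proves (ii). ∎

### A.6 Proof of Theorem 4.4(iii)

In this subsection and the next, write $b=\beta_{\max}$. All points other than anchors belong to a class of weight $b$ and have total mass $o(1)$. Anchors fill the remaining mass of both classes.

**Lemma A.6 (Anchors Force a Large Norm).** *For every $\eta\in(0,1/10)$, there are positive rational constants $T$ and $\lambda$ with the following property. Let $S\ge T$, and let the anchors $z=(1+T/S)\mathbf 1$ have total mass at least $1/2$.*

*(a) If $v\ge0$ and $\|v\|_1=S$, the anchors contribute at most $\eta\lambda$ to $R_{\mathrm{fw}}$.*

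*(b) If $R_{\mathrm{fw}}\le2b\lambda$, then $s\ge(1-\eta)S$.*

*Proof.* Choose $\lambda$ between $\max\{1,b\}e^{-T}/\eta$ and twice this value. In (a), the anchors have $r-m=-T$, so (6) gives the claim.

In (b), (6) gives $A(r-(1+T/S)s)\le Ce^{-T}$, with $C$ independent of $T$. For large $T$, the right side is at most $A(-(1-\eta)T)$. Since $r\ge s$,

$$
Ts/S\ge(1+T/S)s-r\ge(1-\eta)T . \qquad ∎
$$

**Step 1: A system of equations.** Fix a small rational $\eta$, and take an instance of Theorem A.1 with $K\ge(2/\eta)\ln(1/\eta)$. On coordinates $1,\dots,n$, list the following $M$ vectors, where $n\le M\le N^2$:

- for each set $j$, the vector $e_j$;
- for each element $i$, $n$ copies of $\sum_{j\ni i}e_j-\mathbf 1/k$.

Each has $\ell_\infty$ norm at most $1$. For $v$ with $s>0$, call a list vector $c$ *violated* if $|c^\top v|\ge\zeta s$, where $\zeta=1/(2nk)$.

In the NO case, at least $Kk$ list vectors are violated. This is clear if an element vector is violated. Otherwise, $\sum_{j\ni i}v_j\ge s/(2k)$ for each $i$. The sets with $v_j\ge\zeta s$ then form a cover, and their vectors are violated.

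**Step 2: The hard distribution.** Let $t=\lfloor\eta M/k\rfloor$, $Q=\lceil1/\eta\rceil$ and $S=N^5$. Since $\eta M/k\ge\eta K\ge1$, we have $t\ge\eta M/(2k)$.

Draw $c_1,\dots,c_t$ from the list and $g_1,\dots,g_t$ from $\{1,\dots,Q\}$, all uniformly and independently. Give total mass $\lambda/S$ to the random test point

$$
z=\frac{\eta}{tQ}\sum_{i=1}^tg_ic_i,\qquad\|z\|_\infty\le\eta .
$$

Put the remaining mass on the anchors of Lemma A.6. This distribution can be sampled in polynomial time.

**Step 3: The YES case.** Let $v$ equal $S/k$ on the sets of the partition and zero elsewhere. Exactly $k$ list vectors have $c^\top v\ne0$.

With probability at least $1-tk/M\ge1-\eta$, the test point has $m=0$, and by (A1) its loss is at most $\ln2+bS/2$. Its loss is always at most $\ln2+(1+b)S$. Adding the anchors gives

$$
R_{\mathrm{fw}}\le\lambda\big(b/2+(2+b)\eta\big)+o(1). \tag{A6}
$$

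**Step 4: The NO case.** Suppose $R_{\mathrm{fw}}\le2b\lambda$, so that $r\ge s\ge(1-\eta)S$. With probability at least $1-e^{-tKk/M}\ge1-\eta$, some $c_i$ is violated. Condition on all the vectors $c_1,\dots,c_t$ and on all coefficients except that of the first violated vector. The $Q$ possible values of $\sum_ig_ic_i^\top v$ are at least $\zeta s$ apart, so at most one has absolute value below $\zeta s/2$.

Hence, with probability at least $1-2\eta$,

$$
|m|\ge\frac{\eta\zeta s}{2tQ}=\Omega(N).
$$

We always have $|m|\le\eta r$. On this event, (A1) gives

$$
\psi_{\mathrm{fw}}(m,r)\ge r-|m|-\ln2-r\sigma(-|m|)\ge(1-\eta-o(1))\,r .
$$

Therefore

$$
R_{\mathrm{fw}}\ge b\lambda(1-4\eta)-o(1). \tag{A7}
$$

This bound also holds when $R_{\mathrm{fw}}>2b\lambda$.

**Step 5: Conclusion.** The ratio of the main terms in (A7) and (A6) tends to $2$ as $\eta\to0$. Given $\rho<2$, choose $\eta$ small, and then choose $\alpha$ as a small multiple of the constant $\lambda$. Lemma A.5 gives the first claim. The reduction from 3SAT has polynomial size, so a learner with running time $\exp(d^{o(1)})$ would contradict rETH. ∎

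### A.7 Proof of Theorem 4.4(iv)

**Step 1: Grouping the constraints.** Fix a small rational $\eta$. Take an instance of Theorem A.2 with $\delta=\eta/50$ and $M$ edges, and put $k=\lceil\sqrt M\rceil$. Duplicate some edges once to obtain exactly $k^2\le2M$ edges. In the NO case, every labeling now satisfies at most an $\eta/25$ fraction of them.

Split the edges into $k$ groups of $k$ edges. Let $\mathcal F_g$ be the set of labelings of the vertices of group $g$ that satisfy all its edges. If some $\mathcal F_g$ is empty, answer NO. Otherwise, identify each $\mathcal F_g$ with a subset of $\mathbb F_2^l$, where $l=O(k)$.

**Step 2: The hard distribution.** Index the coordinates by $(u,\chi)\in\mathbb F_2^l\times\{\pm1\}^k$. Their number is $N=2^{l+k}$. For each of the at most $N$ pairs $(g,f)$ with $f\in\mathcal F_g$, define a vector $Z_{g,f}$ by

$$
Z_{g,f}(u,\chi)=\chi_g(-1)^{u\cdot f}.
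$$

For $v$ with $s>0$, a vertex $i$ of group $g$, and a label $\omega$, put

$$
\xi_{g,f}=\frac{Z_{g,f}^\top v}{s},\qquad
\mu_g(i,\omega)=\sum_{f\in\mathcal F_g:\,f(i)=\omega}\xi_{g,f}.
$$

Consider the constraints

$$
\xi_{g,f}\ge0,\qquad\sum_{f\in\mathcal F_g}\xi_{g,f}=1,\qquad
\mu_g(i,\omega)=\mu_{g'}(i,\omega), \tag{A8}
$$

where the last is imposed whenever groups $g$ and $g'$ share the vertex $i$. Write each equality as two inequalities and multiply by $s/(2N)$. For large instances, this gives at most $N^2$ inequalities $c^\top v\ge0$, each with $\|c\|_\infty\le1$.

Put $S=N^7$, and assign the following masses:

- $N^{-3}$ to each *constraint point* $\mathbf 1+c$;
- $\lambda/(kS)$ to each *labeling point* $\mathbf 1-2Z_{g,f}$;
- the remainder to the anchors of Lemma A.6.

All points have $\ell_\infty$ norm at most $3$.

**Step 3: The YES case.** Let $f_g$ be the restriction of a satisfying labeling to group $g$. Draw $u$ uniformly and set $\chi_g=(-1)^{u\cdot f_g}$ for all $g$. Let $v$ be $S$ times the probability vector of $(u,\chi)$. Then $s=r=S$ and

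$$
\xi_{g,f}=\mathbb E_u(-1)^{u\cdot(f+f_g)}=\mathbf 1\{f=f_g\}.
$$

Thus (A8) holds. The constraint points and the labeling points with $f\ne f_g$ have $m\ge r$. Their loss is bounded by a constant by (6), and their total mass is $o(1)$.

The other $k$ labeling points have $m=-S$. By Lemma A.3(a), each has loss at most $S+(1+b)\ln2$. Adding the anchors gives

$$
R_{\mathrm{fw}}\le\lambda(1+\eta)+o(1). \tag{A9}
$$

**Step 4: The NO case.** Suppose $R_{\mathrm{fw}}\le2b\lambda$, so that $s\ge(1-\eta)S$. If a constraint in (A8) fails by more than $N^{-2}$, its point has

$$
r-m\ge-c^\top v>\frac{s}{2N^3}\ge\frac{N^4}{4}.
$$

By (6), that point alone contributes $\Omega(N)$ to the risk, a contradiction. All constraints therefore hold to within $N^{-2}$.

Call a group $g$ *heavy* if $\xi_{g,f}\ge1/4$ for some $f$. For each non-isolated vertex $i$, fix a group $g(i)$ containing it, and define

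$$
\mathcal L_i=\{\omega:\mu_{g(i)}(i,\omega)\ge1/5\}.
$$

The sum of $\mu_{g(i)}(i,\omega)$ over $\mathcal L_i$ is at most $1+(N+1)N^{-2}<6/5$. Hence $|\mathcal L_i|\le5$. If $\xi_{g,f}\ge1/4$, then every vertex $i$ of $g$ satisfies

$$
\mu_{g(i)}(i,f(i))\ge1/4-(N+1)N^{-2}\ge1/5,
$$

so $f(i)\in\mathcal L_i$.

Label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. Each edge of a heavy group is satisfied with probability at least $1/25$. By Step 1, at most $\eta k$ groups are heavy.

In every other group, each labeling point has $m=(1-2\xi_{g,f})s\ge s/2$. Monotonicity in $r$ and (A1) give

$$
\psi_{\mathrm{fw}}(m,r)\ge\psi_{\mathrm{fw}}(m,s)\ge s-m-\ln2-se^{-s/2}\ge2s\,\xi_{g,f}-2 .
$$

Summing over these groups yields

$$
R_{\mathrm{fw}}\ge\frac{b\lambda}{kS}\Big[2s(1-N^{-2})(1-\eta)k-2N\Big]\ge2b\lambda(1-2\eta)-o(1). \tag{A10}
$$

The final bound also holds when $R_{\mathrm{fw}}>2b\lambda$.

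**Step 5: Conclusion.** The ratio of the main terms in (A10) and (A9) tends to $2b$ as $\eta\to0$. Given $\rho<2b$, choose $\eta$ and then $\alpha>0$ so that Lemma A.5 applies.

For a formula with $n$ clauses, the learner is run in dimension $d=\mathrm{poly}(N)$, where $\ln d\le n^{1/2+o(1)}$. A running time of $\exp(O((\ln d)^{2-\kappa}))$ would decide 3SAT in time $\exp(n^{1-\kappa/2+o(1)})$, contradicting rETH. ∎

### A.8 Proof of Corollary 4.6

Theorem 4.4(i) with $\alpha=\gamma$ bounds the supervised estimation error by $(2\beta-1)\gamma+\gamma=2\beta\gamma$.

For the lower bound, use the construction of Appendix A.3 with $\theta=0$ and $(\beta_+,\beta_-)=(2\beta,\beta)$, so that $\Delta=\Delta_0$. There are no small points, and the YES estimate then uses only the bound of Lemma A.3(a) that is common to both penalties. The YES vector thus has risk $O(\eta)$ for both objectives. For small $\eta$, the YES distributions belong to $\mathcal P_\gamma$ after the coordinate repetition in Lemma A.5. That lemma uses the learner's guarantee only on YES distributions, so (A3) and (A4) prove the claim. ∎
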